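# ANALYTICITY AND THE EULER–LAGRANGE INCLUSION OFF A COUNTABLE SET FOR REGULAR SUBANALYTIC VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic problem of the calculus of variations is considered under an arbitrary subanalytic state constraint. The integrand is subanalytic and lower semicontinuous. On bounded sets it is strongly convex in the velocity and its velocity gradient is Lipschitz, but the integrand itself may be non-Lipschitz or discontinuous in time and state. Every Lipschitz local minimizer is shown to be analytic outside a closed countable set, and to satisfy there the Euler–Lagrange inclusion in normal form with proximal subgradients. In particular, shortest paths in subanalytic sets are analytic outside a closed countable set. Countability can fail if the velocity gradient is only Hölder continuous.

2020 *Mathematics Subject Classification.* 49K05, 49N60, 49J52, 32B20.

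*Key words and phrases.* Euler–Lagrange inclusion, Aubin condition, correcting field, subanalytic set, shortest path.

## 1. Introduction

The standard nonsmooth versions of the Euler–Lagrange equation require a Lipschitz or Aubin type bound on the dependence of the integrand on the state (cf. [14], [6], [13]). Krastanov and Ribarska [15] proposed a programme for removing this bound. One should find a Lagrange multiplier, establish its regularity, and identify it with a selection of normals to the epigraph of the integrand. They addressed the first task in an abstract setting, allowing perturbations of the state to be "corrected" within a set of small measure of noncompactness.

Some structure is indispensable for the other two tasks. Gratwick and Preiss [12] constructed an integrand $v^2+V(t,x)$, with $V$ continuous, that has a Lipschitz minimizer which is nondifferentiable on a dense set. Its momentum is continuous on no interval. Conditions of du Bois-Reymond type survive without regularity in the state (cf. [7], [3]), but they come from variations of time alone. State constraints cause a similar difficulty, since the usual multiplier rules (cf. [21], [8]) may degenerate without a constraint qualification.

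In this paper we treat all three tasks for subanalytic data, and hence for semialgebraic data. The model integrand is
$$\tfrac12|v|^2+V(t,x),\qquad (t,x)\in S,$$
where $S$ is any subanalytic set and $V$ is any lower semicontinuous globally subanalytic function. More generally, we admit lower semicontinuous subanalytic integrands which, on bounded sets, are strongly convex in $v$ and have a Lipschitz gradient $L_v$. We prove that a Lipschitz local minimizer $\bar x$ and its momentum $p$ are analytic outside a closed countable set $Z$, and that
$$(\dot p(t),p(t))\in\partial_PL(t,\bar x(t),\dot{\bar x}(t))\quad\text{for every }t\notin Z .$$
Here $\partial_P$ is the proximal subdifferential in $(x,v)$. There is no convexification, no abnormal case and no constraint qualification. The Cantor–Bendixson rank of $Z$ is bounded in terms of the dimension only. We do not prove that $Z$ is finite or that $p$ has bounded variation.

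To our knowledge the result is new even for shortest paths in semialgebraic sets. Albrecht and Berg [1] proved that switching points do not accumulate when the obstacle is bounded by a nonsingular analytic hypersurface. For general subanalytic sets, Bernig and Lytchak [2] proved that geodesics have well-defined directions.

The proof uses the idea of perturbation and correction from [5] and [15]. In the subanalytic setting, a correction exists automatically along a suitable partition, and an Aubin type inequality holds in the corrected directions. This gives an approximate conservation law for the energy of the motion transversal to each piece of the partition. If a minimizer returns to the same piece at times accumulating at some instant, this energy vanishes there. Minimality then forces the arc to stay in the piece.

The paper is organized as follows. Section 2 contains the problem and the quoted tools. Correcting fields and the conservation law are obtained in Section 3. Section 4 is devoted to a nonreturn result. The main theorem, its corollaries and a counterexample are given in Section 5.

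## 2. Preliminaries

Throughout the paper *definable* means globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$. Semialgebraic sets and bounded subanalytic sets are definable. We use the following standard facts (cf. [9]).

- Sets described by first order formulas involving definable data are definable.
- A definable family of nonempty sets has a definable selection.
- A definable set has a finite partition into analytic cells on which finitely many given definable maps are analytic. Each cell is connected and is the graph of an analytic map over an open subset of a coordinate subspace.
- If $A\neq\emptyset$ is definable, then $\dim(\overline A\setminus A)<\dim A$.
- The critical values of a definable $C^1$ map form a nowhere dense set.

We also need two more specific results.

**Theorem 2.1** ([19], [16]). *Let $B\subset\mathbb R^j$ be nonempty, open and definable, and let $g_1,\dots,g_\nu:B\times(0,1)\to\mathbb R$ be definable. Then there exist an open ball $B_1\subset B$, $s_1>0$ and $C>0$ such that on $B_1\times(0,s_1)$ every $g_i$ is analytic and $|\partial_bg_i(b,s)|\le C|g_i(b,s)|$.*

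This is the Puiseux theorem with parameters. On a suitable $B_1\times(0,s_1)$, each $g_i$ is either zero or of the form $s^ru(b,s^{1/q})$, where $u$ is analytic and nonvanishing up to $s=0$.

**Theorem 2.2** (Fefferman and Shvartsman [10]). *For each $\nu$ there exist $N\in\mathbb N$ and $\lambda>0$ with the following property. Let $G$ assign a nonempty compact convex subset of $\mathbb R^\nu$ to each point of a pseudometric space. If the restriction of $G$ to every set of at most $N$ points has a $C$-Lipschitz selection, then $G$ has a $\lambda C$-Lipschitz selection.*

We consider the problem
$$\int_0^1L(t,x(t),\dot x(t))\,dt\to\min\quad\text{subject to}\quad (t,x(t))\in S\ \text{ for all }t,\tag{2.1}$$
with fixed endpoints, where $S\subset\mathbb R^{1+n}$ and $L:S\times\mathbb R^n\to\mathbb R$. We put $L=+\infty$ outside $S\times\mathbb R^n$ and write $X=(t,x)$. The following assumptions are imposed.

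**(H1)** "tameness condition": $L$ is lower semicontinuous on $S\times\mathbb R^n$. For every compact box $Q$, the set $(S\times\mathbb R^n)\cap Q$ and the restriction of $L$ to it are definable.

**(H2)** "momentum condition": $L$ is differentiable in $v$, and $L_v$ is Lipschitz on bounded subsets of $S\times\mathbb R^n$.

**(H3)** "Legendre condition": for $X\in S$ and $v,v'$ ranging over bounded sets there is $c>0$ such that
$$L(X,v')\ge L(X,v)+\langle L_v(X,v),v'-v\rangle+c|v'-v|^2 .$$

Thus $L(X,v)-L(X,0)$ is Lipschitz on bounded sets, while the potential $L(X,0)$ may be discontinuous or unbounded.

Recall that $(q,p)\in\partial_PL(t,x,v)$ means that, for some $C$ and all small $(y,w)$,
$$L(t,x+y,v+w)\ge L(t,x,v)+\langle q,y\rangle+\langle p,w\rangle-C(|y|^2+|w|^2).$$

**Definition 2.3.** Let $\bar x$ be an $R$-Lipschitz arc with graph in $S$ and finite action. It is said to be *minimizing in the small* if there is $\varepsilon>0$ such that, on each interval of length less than $\varepsilon$, it minimizes the action among the $(R+1)$-Lipschitz arcs with graph in $S$ and the same endpoints.

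Every Lipschitz $W^{1,1}$-local minimizer of (2.1) with finite action has this property. We fix an arc $\bar x$ which is minimizing in the small and put
$$\bar X(t)=(t,\bar x(t)),\qquad p=L_v(\bar X,\dot{\bar x}),\qquad P=\big(L(\bar X,\dot{\bar x})-\langle p,\dot{\bar x}\rangle,\ p\big).$$

We may assume that $S$ and $L$ are definable. Indeed, intersect $S$ with a box containing the graph of $\bar x$ in its interior, and replace $L$ by
$$L(X,0)+\theta(v)\big(L(X,v)-L(X,0)\big)+\Lambda\max\{0,|v|^2-(R+2)^2\}^2 .$$
Here $\theta$ is a semialgebraic $C^2$ function equal to $1$ for $|v|\le R+3$ and to $0$ for $|v|\ge R+4$. For large $\Lambda$ this preserves (H1)–(H3), and it does not change $L$ for $|v|\le R+2$.

We shall use definable analytic changes of variables which preserve $t$. They preserve (H1)–(H3) locally. The velocity of each comparison arc below is arbitrarily close to a value of $\dot{\bar x}$, or to its mean over a short interval. Hence these arcs respect the bound $R+1$ in the original coordinates. The letter $C$ denotes constants which may change from line to line.

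## 3. A general existence result for correcting fields

In this section $B\subset\mathbb R^j$ is open and definable, $D\subset B\times\mathbb R^l$ is definable, and the points of $B\times\mathbb R^l$ are written as $X=(b,z)$. We fix a definable function $f:D\times\mathbb R^n\to\mathbb R$ which is differentiable in its last variable $v$, with $f_v$ locally Lipschitz on $D\times\mathbb R^n$.

**Definition 3.1.** A point $b_0\in B$ is said to be *correctable* for $f$ if there exist an open ball $B_0\subset B$ around $b_0$, a constant $C$, and a map $\eta$ from $B_0\times\mathbb R^l$ to the $l\times j$ matrices with the following two properties.

(i) One has
$$|\eta(b,z)|\le C|z|,\qquad|\eta(b,z)-\eta(b',z')|\le C\big(|z-z'|+|z|\,|b-b'|\big).\tag{3.1}$$

(ii) Let $b(\sigma)$ be a $C^1$ curve in $B_0$ and let $\dot z=\eta(b,z)\dot b$. If the curve $X(\sigma)=(b(\sigma),z(\sigma))$ meets $D$, then it stays in $D$, and for each $v$ the function $f(X(\cdot),v)$ is $C^1$ with
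$$\Big|\frac d{d\sigma}f(X(\sigma),v)\Big|\le C|\dot b(\sigma)|\,\big(|f(X(\sigma),v)|+|v|\,|f_v(X(\sigma),v)|\big).\tag{3.2}$$

We call $\eta$ a *correcting field*.

Inequality (3.2) is an Aubin type condition in the corrected directions. Lipschitz vector fields tangent to strata, with relative bounds on derivatives of functions, go back to the Lipschitz stratifications of Mostowski [17] and Parusiński [18]. We need two further features: the factor $|z|$ in front of $|b-b'|$ in (3.1), and uniformity in $v$ in (3.2). We obtain both by combining the classical wing argument of stratification theory with Theorem 2.2.

**Lemma 3.2.** *There is a finite partition of $D$ into cells $Y$ such that $f$ is $C^1$ on each $Y\times\mathbb R^n$.*

*Proof.* Let $Y\subset D$ be a cell, identified with an open set by its chart. The restriction of $f$ to $Y\times\mathbb R^n$ is $C^1$ outside a closed definable set of smaller dimension. Hence there is a closed definable $Y'\subset Y$ of smaller dimension such that, for each $X\in Y\setminus Y'$, this restriction is $C^1$ near $(X,v)$ for a dense set of $v$.

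Fix such an $X$ and a direction $\zeta$. The quotients
$$\sigma^{-1}\big(f(X'+\sigma\zeta,v)-f(X',v)\big)$$
are locally equi-Lipschitz in $v$, because $f_v$ is locally Lipschitz. As $(X',\sigma)\to(X,0)$ they converge for a dense set of $v$, and therefore locally uniformly in $v$. Thus $f$ is $C^1$ on $(Y\setminus Y')\times\mathbb R^n$. Induction on the dimension completes the proof. $\square$

**Theorem 3.3.** *All points of $B$ outside a relatively closed, nowhere dense definable set are correctable for $f$.*

*Proof.* Extend $f$ by zero outside $D\times\mathbb R^n$. Extend the partition from Lemma 3.2 to a partition of $B\times\mathbb R^l$ into cells. Denote by $T_X$ the tangent space at $X$ to the cell containing $X$, and by $d_Xf$ the differential of $f(\cdot,v)$ along this cell.

For $X=(b,z)$, let $G_C(X,v)$ be the set of matrices $\eta$ such that $|\eta|\le C|z|$ and, for all $e\in\mathbb R^j$,
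$$(e,\eta e)\in T_X,\qquad|d_Xf(X,v)(e,\eta e)|\le C|e|\big(|f(X,v)|+|v|\,|f_v(X,v)|\big).$$
This set is compact and convex, possibly empty.

Let $N$ be given by Theorem 2.2 for $\nu=jl$. We call $b\in B$ *good* if there is $C>0$ with the following property. For any $N$ points $(X_i,v_i)=(b_i,z_i,v_i)$ with $b_i\in B$ and $|b_i-b|<1/C$, there exist matrices $\eta_i$ such that
$$\eta_i\in G_C(X_i,v_i),\qquad|\eta_i-\eta_k|\le C\big(|z_i-z_k|+|z_i|\,|b_i-b_k|\big)\quad\text{for all }i,k.\tag{3.3}$$
The set of good points is open and definable.

**1st step: The good points are dense.** Assume that some open ball contains no good point. For $b$ in this ball and $s\in(0,1)$, choose definably points $(b_i,z_i,v_i)(b,s)$ with $|b_i-b|<s$ for which (3.3) has no solution with $C=1/s$.

Apply Theorem 2.1 to the components of
$$b_i-b,\quad b_i-b_k,\quad z_i,\quad z_i-z_k,\quad v_i,\quad f(X_i,v_i),$$
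and to the functions $\mathbf 1_Y(X_i)$ for all cells $Y$. The latter are then constant on $B_1\times(0,s_1)$, so each $X_i(b,s)$ stays in a single cell.

The matrices $J_i=\partial_bb_i$ satisfy
$$|J_i-\mathrm{Id}|\le Cs,\qquad|J_i-J_k|\le C|b_i-b_k|.$$
For small $s$ put $\eta_i=(\partial_bz_i)J_i^{-1}$. Then $(e,\eta_ie)=(\partial_bX_i)J_i^{-1}e\in T_{X_i}$ and $|\eta_i|\le C|z_i|$. Moreover,
$$|\eta_i-\eta_k|\le C|\partial_b(z_i-z_k)|+C|\partial_bz_i|\,|J_i-J_k|\le C\big(|z_i-z_k|+|z_i|\,|b_i-b_k|\big).$$
Finally, the chain rule gives
$$d_Xf(X_i,v_i)\,\partial_bX_i=\partial_b\big[f(X_i,v_i)\big]-f_v(X_i,v_i)\,\partial_bv_i ,$$
and the right-hand side is bounded by $C(|f|+|v_i|\,|f_v|)$. So (3.3) holds with a constant independent of $s$. For small $s$ this contradicts the choice of the points.

**2nd step: Constructing the field.** Let $b_0$ be good with constant $C$, and let $B_0\subset B$ be a ball around $b_0$ of radius less than $1/C$. On $B_0\times\mathbb R^l\times\mathbb R^n$ consider the pseudometric
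$$\varrho\big((b,z,v),(b',z',v')\big)=|z-z'|+\big|\,|z|b-|z'|b'\,\big| .$$
Since $B_0$ is bounded, $\varrho$ is comparable to $|z-z'|+|z|\,|b-b'|$. By (3.3) and Theorem 2.2, $G_C$ has a $\varrho$-Lipschitz selection $\eta$. It does not depend on $v$, because $\varrho$ does not. It satisfies (3.1).

**3rd step: Invariance of the cells.** The right-hand side of the equation $\dot X=(\dot b(\sigma),\eta(X)\dot b(\sigma))$ is locally Lipschitz in $X$ and tangent to every cell. Solving the equation within a cell and using uniqueness, we see that a solution spends an open set of times in each cell. By connectedness it stays in one cell. Now (3.2) follows from the definition of $G_C$. $\square$

We return to the problem (2.1). Split $x=(m,z)\in\mathbb R^d\times\mathbb R^{n-d}$ and put $b=(t,m)$. The next lemma is Noether's argument with a controlled error.

**Lemma 3.4.** *Let $t_0\in(0,1)$ and $e\in\mathbb R^{1+d}$. Let $k$ be an $\mathbb R^{n-d}$-valued map satisfying the inequalities (3.1) near $\bar X(t_0)$, and assume that the local flow $\Phi_\sigma$ of the field $(e,k)$ preserves $S$. Let $L=L_0+f$, where $L_0=L_0(b,v)$ is $C^1$. Assume that there is an integrable function $\omega$ such that*
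$$|f(\Phi_\sigma\bar X(t),\dot{\bar x}(t))-f(\bar X(t),\dot{\bar x}(t))|\le|\sigma|\,\omega(t)$$
*for all small $\sigma$ and almost all $t$ near $t_0$. Then near $t_0$ the function $I=\langle P,(e,k(\bar X))\rangle$ coincides almost everywhere with an absolutely continuous function, and*
$$\big|\dot I-\partial_bL_0(\bar b,\dot{\bar x})e\big|\le\omega+C|p|\big(|\bar z|+|\dot{\bar z}|\big).\tag{3.4}$$

*Proof.* Write $\Phi_\sigma(b,z)=(b+\sigma e,\,z+\Delta_\sigma(b,z))$. By (3.1) and Gronwall's inequality,
$$|\Delta_\sigma(b,z)-\Delta_\sigma(b',z')|\le C|\sigma|\big(|z-z'|+|z|\,|b-b'|\big).$$
Let $\varphi$ be a smooth function supported near $t_0$, and put $X_s(t)=\Phi_{s\varphi(t)}\bar X(t)$. This is a Lipschitz curve in $S$. The last inequality gives, almost everywhere,
$$\dot X_s=\dot{\bar X}+s\dot\varphi\,(e,k(\bar X))+(0,r_s),\qquad|r_s|\le C|s\varphi|\big(|\bar z|+|\dot{\bar z}|\big)+O(s^2),$$
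where $r_s\in\mathbb R^n$.

Write $(e,k(\bar X))=(\tau,\xi)$, where the time component $\tau$ is constant. For small $s$ the curve $X_s$ is the graph of an arc. Its velocity at the point $X_s(t)$ is
$$v_s=\dot{\bar x}+s\dot\varphi\,(\xi-\tau\dot{\bar x})+r_s+O(s^2),$$
and its action is $\int L(X_s,v_s)(1+s\tau\dot\varphi)\,dt$. By (H2),
$$L(X_s,v_s)=L(X_s,\dot{\bar x})+\langle p,v_s-\dot{\bar x}\rangle+O(s^2).$$
Hence the increment of the action is at most
$$s\int\big(\dot\varphi I+\varphi\,\partial_bL_0\,e\big)\,dt+|s|\int|\varphi|\big(\omega+C|p|(|\bar z|+|\dot{\bar z}|)\big)\,dt+o(s),$$
with $C$ independent of $\varphi$. This increment is nonnegative for both signs of $s$. So (3.4) holds in the sense of distributions, which proves the lemma. $\square$

## 4. A nonreturn result

A subset $M\subset S$ will be called a *sheet* if, after a permutation of the coordinates of $x$, it is the graph of a definable analytic map $\psi:B\to\mathbb R^{n-d}$, where $B$ is an open set of points $b=(t,m)\in\mathbb R\times\mathbb R^d$.

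When working with a sheet, we subtract $\psi(b)$ from the last $n-d$ coordinates and keep the letters $L$, $S$, $\bar x$. Thus $x=(m,z)$ and $M=B\times\{0\}$. We denote by $u$ the first $d$ components of the velocity and put
$$L_0(b,v)=L(b,0,v),\qquad f=L-L_0 .$$

Assume that $L_0$ is $C^1$. The *phase space* of $M$ is the definable set
$$\mathcal P=\{(b,\partial_uL_0(b,(u,0))):\ b\in B,\ u\in\mathbb R^d\}.$$
By (H3), a point $\gamma=(b,\pi)\in\mathcal P$ determines $u=u(\gamma)$. Put
$$v(\gamma)=(u(\gamma),0),\qquad\ell(\gamma)=L_0(b,v(\gamma)),\qquad p(\gamma)=\partial_vL_0(b,v(\gamma)),$$
$$\Xi(\gamma)=\big(1,\ u(\gamma),\ \partial_mL_0(b,v(\gamma))\big).$$
The equation $\dot\gamma=\Xi(\gamma)$ is the Euler–Lagrange equation of the problem restricted to $M$.

Let $\Sigma\subset\mathcal P$ be a definable open subset of a cell. Suppose that $v,\ell,p,\Xi$ are analytic on $\Sigma$ and that $\Xi$ is tangent to $\Sigma$. Let $q$ be the derivative of $p$ along $\Xi$, and define the *excess integrand*
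$$F(\gamma,y,w)=L\big(t,(m,0)+y,\ v(\gamma)+w\big)-\ell(\gamma)-\langle p(\gamma),w\rangle-\langle q(\gamma),y\rangle\tag{4.1}$$
for $(t,(m,0)+y)\in S$. In the chart of the cell, Theorem 3.3 applies to $F$, with $(\gamma,y,w)$ in the role of $(b,z,v)$.

**Proposition 4.1.** *The set $S$ has a finite partition into sheets and definable subsets of hyperplanes $t=\mathrm{const}$ with the following properties.*

(a) *For each sheet, $L_0$ is $C^1$ and every point of $B$ is correctable for $f$.*

(b) *The phase space of each sheet has a finite partition into definable open subsets $\Sigma$ of cells. On each $\Sigma$ the maps $v,\ell,p,\Xi$ are analytic, and the projection $\Sigma\to B$ is a submersion. Either $\Xi$ is nowhere tangent to $\Sigma$, or it is everywhere tangent and every point of $\Sigma$ is correctable for $F$.*

(c) *No sheet meets the closure of another sheet of the same dimension. The same is true for the sets $\Sigma$ belonging to one sheet.*

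*Proof.* Partition $S$ into cells. A cell on which $t$ is not constant is a sheet. We show that a sheet satisfies (a) and (b) after a closed nowhere dense definable set is removed from $B$. For (a) this follows from Lemma 3.2 and Theorem 3.3.

For (b), partition $\mathcal P$ into cells on which $v,\ell,p,\Xi$ are analytic, and consider the cells of maximal dimension. If $\Xi$ is everywhere tangent to such a cell, remove from it the exceptional set given by Theorem 3.3 for $F$. Otherwise the points of tangency form a proper analytic subset, and we remove them. Remove also the closures of the other cells of this dimension. The removed parts and the remaining cells have smaller dimension, and we repeat the procedure with their union. When it ends, remove from $B$ the closure of the set of critical values of all projections $\Sigma\to B$.

Treat in this way all sheets of maximal dimension, and remove from each of them the closures of the others. The part of $S$ still to be treated has smaller dimension, and we conclude by induction. $\square$

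Decomposing a phase space according to tangency is a classical device in analytic optimal control (cf. [20]). We fix the partition above, and for a sheet $M$ we put
$$E_M=\{t\in(0,1):\bar X(t)\in M\}.$$

**Lemma 4.2.** *Let $t_0\in E_M$.*

(i) *For every $e\in\mathbb R^{1+d}$ the function $\langle P,(e,0)\rangle$ has an essential limit at $t_0$. Let $\bar\pi(t_0)$ be the essential limit of $\partial_uL(\bar X,\dot{\bar x})$ at $t_0$. Then $\bar\gamma=(\bar b,\bar\pi)$ is continuous on $E_M$.*

(ii) *Let $t_i\in E_M\setminus\{t_0\}$ and $t_i\to t_0$. Then $\gamma_0=\bar\gamma(t_0)$ belongs to $\mathcal P$, and*
$$\frac1{t_i-t_0}\int_{t_0}^{t_i}\big(|f(\bar X,\dot{\bar x})|+|\dot{\bar x}-v(\gamma_0)|^2\big)\,dt\to0,\qquad\frac{\bar\gamma(t_i)-\gamma_0}{t_i-t_0}\to\Xi(\gamma_0).\tag{4.2}$$

*Proof.* Let $\eta$ be a correcting field for $f$ at $b_0=\bar b(t_0)$, and put $k=\eta e$. By (H2) we have $|f_v|\le C|z|$ locally. Thus (3.2) and Gronwall's inequality show that Lemma 3.4 applies with $\omega=C(|f(\bar X,\dot{\bar x})|+|\bar z|)$. We obtain an absolutely continuous function $I_e$ such that, almost everywhere near $t_0$,
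$$I_e=\langle P,(e,0)\rangle+O(|\bar z|),\qquad\dot I_e=\partial_bL_0(\bar b,\dot{\bar x})e+O\big(|f|+|\bar z|+|\dot{\bar z}|\big).\tag{4.3}$$
This proves (i). It also shows that, on $E_M$ near $t_0$, the components of $\bar\pi$ are among the functions $I_e$.

To prove (ii), denote by $[\,\cdot\,]_i$ the mean over the interval between $t_0$ and $t_i$. Then $v_i=[\dot{\bar x}]_i$ has the form $(u_i,0)$. The chord joining $\bar X(t_0)$ and $\bar X(t_i)$ lies in $M$, and its mean action is $L_0(b_0,v_i)+o(1)$. On the other hand, (H3) gives
$$[L(\bar X,\dot{\bar x})]_i\ge[f]_i+L_0(b_0,v_i)+c\big[|\dot{\bar x}-v_i|^2\big]_i-o(1).$$
Lower semicontinuity and (H2) imply that $f\ge-o(1)$ uniformly on these intervals. By minimality,
$$[|f|]_i\to0,\qquad\big[|\dot{\bar x}-v_i|^2\big]_i\to0 .$$

Consequently every cluster point $v_0$ of the bounded sequence $v_i$ satisfies $\partial_uL_0(b_0,v_0)=\bar\pi(t_0)$. Hence $\gamma_0\in\mathcal P$ and $v_i\to v(\gamma_0)$. This gives the first relation in (4.2), and in particular $[|\dot{\bar z}|]_i\to0$. The second relation follows by averaging the formula for $\dot I_e$ in (4.3). $\square$

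Let $E_\Sigma$ be the set of nonisolated points $t$ of $E_M$ for which $\bar\gamma(t)\in\Sigma$.

**Lemma 4.3** (Nonreturn result). *Let $t_0\in E_\Sigma$ be the limit of a strictly decreasing sequence $t_i\in E_\Sigma$. Then $\Xi$ is tangent to $\Sigma$. Let $\gamma(t)=(t,m(t),\pi(t))$ be its integral curve in $\Sigma$ through $\bar\gamma(t_0)$. Then on a right neighbourhood of $t_0$ we have $\bar x(t)=(m(t),0)$ and $t\in E_\Sigma$. The same holds on the left for increasing sequences.*

*Proof.* By (4.2), the vector $\Xi(\bar\gamma(t_0))$ is tangent to $\Sigma$. So the second alternative of Proposition 4.1(b) takes place.

**1st step: Passing to the excess integrand.** Put
$$\bar y(t)=\bar x(t)-(m(t),0),\qquad F(t,y,w)=F(\gamma(t),y,w),$$
$$U(t,y)=F(t,y,0),\qquad Q(w)=F(t_0,0,w).$$
The terms subtracted in (4.1) form a total derivative along every arc. Therefore $\bar y$ is minimizing in the small for $F$ near $t_0$.

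All estimates below are for $t$ near $t_0$, small $y$ with $(t,y)$ in the domain of $U$, and bounded $w$. We have $F(t,0,0)=0$ and $F_w(t,0,0)=0$. Hence (H2) gives
$$|F_w(t,y,w)|\le C(|y|+|w|).\tag{4.4}$$

Let $\eta$ be a correcting field for $F$ at $\gamma(t_0)$, and put $k(t,y)=\eta(\gamma(t),y)\dot\gamma(t)$. Then $k$ satisfies (3.1) in the variables $(t,y)$. The flow $\Phi_\sigma$ of $(1,k)$ preserves the domain of $U$. From (3.2), (4.4) and Gronwall's inequality we obtain
$$|F(\Phi_\sigma(t,y),w)-F(t,y,w)|\le C|\sigma|\big(|F(t,y,w)|+|y|^2+|w|^2\big).\tag{4.5}$$
The flow also preserves the line $y=0$, so (4.5) yields $F(t,0,w)=Q(w)+O(|t-t_0|\,|w|^2)$. Using (H2) once more, we get
$$F(t,y,w)=U(t,y)+Q(w)+O\big(|t-t_0|\,|w|^2+|y|\,|w|\big).\tag{4.6}$$

We also claim that
$$|U(t,(\delta,0))|\le C|\delta|^2\quad\text{for small }\delta\in\mathbb R^d.\tag{4.7}$$
Since $\Sigma\to B$ is a submersion, there is a point $\gamma'\in\Sigma$ over $(t,m(t)+\delta)$ which depends analytically on $(t,\delta)$ and equals $\gamma=\gamma(t)$ for $\delta=0$. By (H2),
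$$L_0(t,m(t)+\delta,v(\gamma))=\ell(\gamma')+\langle p(\gamma'),v(\gamma)-v(\gamma')\rangle+O(|\delta|^2).$$
So $U(t,(\delta,0))$ differs from an analytic function by $O(|\delta|^2)$. It vanishes at $\delta=0$ together with its derivative in $\delta$, because the first $d$ components of $q$ equal $\partial_mL_0$. This proves (4.7).

Fix a large $i$. The integrals below are taken over $[t_0,t_i]$, and the constants do not depend on $i$. Put
$$h=t_i-t_0,\qquad A=\int|\dot{\bar y}|^2\,dt .$$
As $\bar y(t_0)=0$, we have
$$\max_{[t_0,t_i]}|\bar y|^2\le hA,\qquad\int|\bar y|\,|\dot{\bar y}|\,dt\le hA.\tag{4.8}$$

**2nd step: Using minimality.** Since $t_i\in E_M$, the vector $\bar y(t_i)$ has the form $(\delta,0)$. Hence $y^\circ(t)=(t-t_0)\bar y(t_i)/h$ is an admissible comparison arc. By (4.6)–(4.8) and Jensen's inequality,
$$\int F(t,y^\circ,\dot y^\circ)\,dt\le hQ\big(\bar y(t_i)/h\big)+ChA\le\int Q(\dot{\bar y})\,dt+ChA .$$
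The left-hand side is at least $\int F(t,\bar y,\dot{\bar y})\,dt$. Applying (4.6) and (4.8) to $\bar y$, we conclude that
$$\int U(t,\bar y)\,dt\le ChA.\tag{4.9}$$

**3rd step: Using the conservation law.** By (4.5), Lemma 3.4 applies to the integrand $F$ with $d=0$, $e=1$ and $L_0=0$. Together with (4.4), it shows that the function
$$I=F+\langle F_w,k-\dot{\bar y}\rangle,$$
evaluated along $\bar y$, has an absolutely continuous representative with
$$|\dot I|\le C\big(|F|+|\bar y|^2+|\dot{\bar y}|^2\big).$$
By (4.4) we also have $|I-F|\le C(|\bar y|^2+|\dot{\bar y}|^2)$.

The first relation in (4.2) implies that the means of $|F|$ and $|\dot{\bar y}|^2$ over $[t_0,t_i]$ tend to zero as $i\to\infty$. Therefore $I(t_0)=0$. Since $|\dot I|\le C(|I|+|\bar y|^2+|\dot{\bar y}|^2)$, Gronwall's inequality gives $|I|\le CA$ on $[t_0,t_i]$.

Now (H3) yields, along $\bar y$,
$$U\ge F-\langle F_w,\dot{\bar y}\rangle+c|\dot{\bar y}|^2=I-\langle F_w,k\rangle+c|\dot{\bar y}|^2 .$$
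We integrate, using (4.4), (4.8) and $|k|\le C|\bar y|$, and obtain
$$\int U(t,\bar y)\,dt\ge cA-ChA.\tag{4.10}$$

For small $h$, inequalities (4.9) and (4.10) force $A=0$. Thus $\bar x=(m,0)$ on $[t_0,t_i]$, and $\bar\gamma=\gamma\in\Sigma$ in the interior of this interval. The argument on the left of $t_0$ is the same. $\square$

## 5. An Euler–Lagrange inclusion

A subset of $\mathbb R$ is called *discrete* if each of its points is isolated in it.

**Theorem 5.1** (Euler–Lagrange inclusion). *Let (H1)–(H3) hold true, and let the Lipschitz arc $\bar x$ be minimizing in the small for the problem (2.1). Then there exists a closed countable set $Z\subset[0,1]$, which is a union of at most $(n+2)(n+3)/2$ discrete sets, such that:*

(i) *$\bar x$ and $p=L_v(\bar X,\dot{\bar x})$ are analytic on $[0,1]\setminus Z$;*

(ii) *$(\dot p(t),p(t))\in\partial_PL(t,\bar x(t),\dot{\bar x}(t))$ for every $t\in[0,1]\setminus Z$;*

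(iii) *for all but finitely many $t_0\in Z$, the point $\bar X(t_0)$ lies in a sheet $M$ of Proposition 4.1, and the restriction of $P(t)$ to the tangent space of $M$ at $\bar X(t_0)$ has a two-sided limit as $t\to t_0$, $t\notin Z$.*

*Proof.* **1st step: The exceptional set.** Let $Z$ be the complement in $[0,1]$ of the union of the interiors of all sets $E_\Sigma$. It is closed, and it is the union of the following sets:

- the finite set consisting of $0$, $1$ and the times at which $\bar X$ lies in no sheet;
- for each $d=0,\dots,n$, the set of isolated points of the sets $E_M$ with $\dim M=d+1$;
- for each such $d$ and each $j=d+1,\dots,2d+1$, the union of the sets $E_\Sigma\setminus\operatorname{int}E_\Sigma$ with $\dim M=d+1$ and $\dim\Sigma=j$.

By Lemma 4.3, on each side of a point of $E_\Sigma$ there is an adjacent open interval which is either contained in $E_\Sigma$ or disjoint from it. Hence $E_\Sigma\setminus\operatorname{int}E_\Sigma$ is discrete. Proposition 4.1(c) and the continuity of $\bar X$ and $\bar\gamma$ now show that each listed set is discrete, and therefore countable. Their number is
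$$1+\sum_{d=0}^n(d+2)=\frac{(n+2)(n+3)}2 .$$

Let $t_0\in\operatorname{int}E_\Sigma$. By Lemma 4.3, on both sides of $t_0$ the arc $\bar x$ is the projection of the same integral curve of the analytic field $\Xi|_\Sigma$. Thus $\bar x$, $p$ and $P$ are analytic near $t_0$. This proves (i), and (iii) follows from Lemma 4.2(i).

**2nd step: The inclusion.** Let $t_0\in\operatorname{int}E_\Sigma$. We use the notation from the proof of Lemma 4.3; now $\bar y=0$ near $t_0$. We claim that there is $C$ such that
$$U(t_0,y)\ge-C|y|^2\quad\text{for all small }y.\tag{5.1}$$

Assume the contrary. Then there is a definable curve $y(r)$, $0\le r\le r_0$, in the domain of $U(t_0,\cdot)$ such that
$$|y(r)|=r,\qquad r^{-2}U(t_0,y(r))\to-\infty\quad\text{as }r\to0 .$$
By its Puiseux expansion, this curve is Lipschitz for small $r_0$.

Fix a nonzero smooth function $\varphi\ge0$ supported in a short interval around $t_0$. Define arcs $y_s$ by
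$$(t,y_s(t))=\Phi_{t-t_0}\big(t_0,\,y(s\varphi(t))\big).$$
They are admissible, they vanish outside the support of $\varphi$, and $|y_s|+|\dot y_s|\le Cs$. Inequality (3.2) with $w=0$ shows that $U$ keeps its sign along the flow and changes at most by a bounded factor. Therefore, by (4.4), there is $c_1>0$ such that for small $s$
$$\int F(t,y_s,\dot y_s)\,dt\le Cs^2+c_1\int U\big(t_0,y(s\varphi(t))\big)\,dt .$$
The right-hand side is negative for small $s>0$. This contradicts the minimality of $\bar y=0$ and proves (5.1).

By (4.4) and (5.1), $F(t_0,y,w)\ge-C(|y|^2+|w|^2)$ for small $(y,w)$. Since $q(\gamma(t))=\dot p(t)$, this is (ii) in the coordinates attached to the sheet.

It remains to return to the original coordinates, say $x=G(t,\xi)$. The momentum in the coordinates $\xi$ is $G_\xi^{\top}p$. The transposed differential of the analytic diffeomorphism $(\xi,\dot\xi)\mapsto(G,G_t+G_\xi\dot\xi)$ carries $(\dot p,p)$ to $\big(\frac d{dt}(G_\xi^{\top}p),\,G_\xi^{\top}p\big)$. Proximal subgradients transform in the same way, so (ii) holds in the original coordinates. $\square$

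A union of $r$ discrete sets has empty $r$-th derived set. Indeed, each of its points has a punctured neighbourhood missing one of these sets, and one argues by induction. So the Cantor–Bendixson rank of $Z$ is at most $(n+2)(n+3)/2$. A bound of this kind was obtained in [4], by other methods, for time-optimal trajectories of generic single-input control-affine systems.

Assertion (iii) is a junction condition of Weierstrass–Erdmann type. At an interface between two media it becomes Snell's law. For continuous integrands, the inclusion has an integral form on the whole interval.

**Corollary 5.2.** *In the setting of Theorem 5.1, let the graph of $\bar x$ lie in the interior of $S$, and let $L$ be continuous on $S\times\mathbb R^n$. Then $\dot{\bar x}$ and $p$ are Hölder continuous, and*
$$p(t)=p(0)+\int_0^tq(s)\,ds\quad\text{for all }t\in[0,1].$$
*Here $(q(s),p(s))\in\partial_PL(s,\bar x(s),\dot{\bar x}(s))$ for $s\notin Z$, and the integral is that of Henstock and Kurzweil.*

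*Proof.* By the Łojasiewicz inequality, $L$ is Hölder continuous with some exponent $\alpha\in(0,1]$ near the graph of $\bar x$, for bounded velocities. Compare $\bar x$ with its chord on a short interval $J$, and let $v_J$ be the slope of the chord. By (H3),
$$\int_J|\dot{\bar x}-v_J|^2\,dt\le C|J|^{1+\alpha}.$$
Campanato's criterion shows that $\dot{\bar x}$ is Hölder continuous, and then so is $p$. A continuous function which is differentiable outside a countable set is the indefinite Henstock–Kurzweil integral of its derivative (cf. [11]). $\square$

**Corollary 5.3.** *Let $K\subset\mathbb R^n$ be a subanalytic set, and let $\bar x:[0,1]\to K$ be a locally shortest path parametrized with constant speed. Then $\bar x$ is analytic outside a closed countable set of Cantor–Bendixson rank at most $(n+2)(n+3)/2$. At all other times $\ddot{\bar x}(t)$ is a proximal normal to $K$ at $\bar x(t)$.*

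*Proof.* By the Cauchy–Schwarz inequality, $\bar x$ is minimizing in the small for $L=|v|^2/2$ and $S=\mathbb R\times K$. $\square$

The Lipschitz assumption on the minimizer is also automatic for $L=|v|^2/2+V(x)$ and $S=\mathbb R\times K$, if $V$ is bounded on bounded subsets of $K$. Indeed, reparametrizations show that $|\dot{\bar x}|^2/2-V(\bar x)$ is constant along every $W^{1,1}$-local minimizer of finite action.

The example in [12] shows that definability cannot be dropped from Theorem 5.1. The next example shows that (H2) cannot be weakened to a Hölder condition.

**Example 5.4.** Identify $\mathbb R^2$ with $\mathbb C$, fix a rational $\alpha\in(0,1)$, and put
$$L(x,v)=|v-a(x)|^2,\qquad a(x)=x^2|x|^{\alpha-2},\qquad a(0)=0 .$$
This integrand is continuous and semialgebraic, and it satisfies (H3). Its gradient $L_v$ is Hölder continuous with exponent $\alpha$ on bounded sets.

Off the real axis, the orbits of $\dot x=a(x)$ are the circles tangent to this axis at the origin, with the origin removed. The speed is $|x|^\alpha$. Hence the circle of radius $r$ is traversed in time $Tr^{1-\alpha}$ for some finite $T$, and loops of every duration exist.

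Let $E\subset[0,1]$ be a Cantor set of positive measure containing $0$ and $1$. Put $\bar x=0$ on $E$, and let $\bar x$ run through one loop on each complementary interval. Then $\bar x$ is Lipschitz and has zero action, so it is a global minimizer. It is analytic at no point of $E$.

## References

[1] F. Albrecht and I. D. Berg, *Geodesics in Euclidean space with analytic obstacle*, Proc. Amer. Math. Soc. **113** (1991), 201–207.

[2] A. Bernig and A. Lytchak, *Tangent spaces and Gromov–Hausdorff limits of subanalytic spaces*, J. Reine Angew. Math. **608** (2007), 1–15.

[3] P. Bettiol and C. Mariconda, *On a new necessary condition in the Calculus of Variations for Lagrangians that are highly discontinuous in the state and velocity*, Rend. Lincei Mat. Appl. **30** (2019), 649–663.

[4] F. Boarotto and M. Sigalotti, *Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities*, Ann. Inst. H. Poincaré Anal. Non Linéaire **36** (2019), 327–346.

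[5] J. M. Borwein and H. M. Strojwas, *Tangential approximations*, Nonlinear Anal. **9** (1985), 1347–1366.

[6] F. Clarke, *Necessary Conditions in Dynamic Optimization*, Mem. Amer. Math. Soc. **173** (2005), no. 816.

[7] G. Dal Maso and H. Frankowska, *Autonomous integral functionals with discontinuous nonconvex integrands: Lipschitz regularity of minimizers, DuBois-Reymond necessary conditions, and Hamilton–Jacobi equations*, Appl. Math. Optim. **48** (2003), 39–66.

[8] A. V. Dmitruk and N. P. Osmolovskii, *Local minimum principle for an optimal control problem with a nonregular mixed constraint*, 2022, arXiv:2202.01707.

[9] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. **84** (1996), 497–540.

[10] C. Fefferman and P. Shvartsman, *Sharp finiteness principles for Lipschitz selections*, Geom. Funct. Anal. **28** (2018), 1641–1705.

[11] R. A. Gordon, *The Integrals of Lebesgue, Denjoy, Perron, and Henstock*, American Mathematical Society, Providence, 1994.

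[12] R. Gratwick and D. Preiss, *A one-dimensional variational problem with continuous Lagrangian and singular minimizer*, Arch. Ration. Mech. Anal. **202** (2011), 177–211.

[13] A. D. Ioffe, *On generalized Bolza problem and its application to dynamic optimization*, J. Optim. Theory Appl. **182** (2019), 285–309.

[14] A. D. Ioffe and R. T. Rockafellar, *The Euler and Weierstrass conditions for nonsmooth variational problems*, Calc. Var. Partial Differential Equations **4** (1996), 59–87.

[15] M. I. Krastanov and N. K. Ribarska, *A necessary optimality condition involving measures of noncompactness*, Pure Appl. Funct. Anal. **6** (2021), 1361–1381.

[16] J.-M. Lion and J.-P. Rolin, *Théorème de préparation pour les fonctions logarithmico-exponentielles*, Ann. Inst. Fourier **47** (1997), 859–884.

[17] T. Mostowski, *Lipschitz equisingularity*, Dissertationes Math. **243** (1985).

[18] A. Parusiński, *Lipschitz stratification of subanalytic sets*, Ann. Sci. École Norm. Sup. **27** (1994), 661–696.

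[19] W. Pawłucki, *Le théorème de Puiseux pour une application sous-analytique*, Bull. Polish Acad. Sci. Math. **32** (1984), 555–560.

[20] H. J. Sussmann, *A weak regularity theorem for real analytic optimal control problems*, Rev. Mat. Iberoamericana **2** (1986), 307–317.

[21] R. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.
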